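# The limits of probing in degree anonymization by edge additions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a social network is published, the number of a person's contacts may be enough to identify that person. Liu and Terzi [12] proposed a defense: modify the graph until every degree is shared by at least $k$ nodes. Clarkson, Liu and Terzi [6] developed this proposal into a two-step framework. The first step chooses new degrees by looking only at the old degrees, and the second tries to construct a graph that has them. If the second step fails, a `Probing` scheme perturbs the degrees and tries again.

We study the setting in which all original edges must be kept, so that only edge additions are allowed. Here the only guarantee given for `Probing` is that it stops at the complete graph if it has not stopped before. In experiments it stops much earlier, and [6] singles out the number of rounds, and its dependence on the noise strategy, as the key question. We ask: *How much can be guaranteed by a better noise strategy, and how much by a different algorithm?* We give three answers.

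- **No noise strategy avoids an almost complete graph.** Consider any scheme that chooses a target degree for each node from the input degrees alone, and stops at its first success. Already for $k=2$, it needs $2^{\Omega(n/\log^2 n)}$ probes to avoid adding $\Omega(n^2)$ edges in the worst case. The exponent is optimal up to the logarithmic factor. With polynomially many probes, the scheme either fails or returns a graph that lacks only $O(n\log^3 n)$ edges, with high probability, on an input where $O(\log n)$ additions suffice. These bounds are unconditional (Theorem 1).

- **For large $k$, the complete graph is essentially the best efficient approximation.** For $k=n/3$ and every $\varepsilon>0$, it is NP-hard to approximate the minimum number of additions within $n^{2-\varepsilon}$ (Theorem 2). The best previous bound that we know of is $n^{1-\varepsilon}$ [5]. The complete graph achieves ratio $n^2$.

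- **An algorithm that looks at the edges needs only $O(k\,d_{\max})$ changes.** Every graph with at least $k$ nodes and maximum degree $d_{\max}$ can be anonymized with this many additions, and also with this many deletions, in expected polynomial time. The bound is tight up to a constant factor (Theorem 3).

Thus, for constant $k$, choosing the degrees without looking at the edges raises the worst-case cost of efficient anonymization from $\Theta(n)$ to $\Theta(n^2)$. Our hard inputs for additions are dense. For deletions, the probing lower bound also has a version on graphs of logarithmic degree. We prove no lower bounds for the variant that mixes additions and deletions.

## 2 Related work

Hartung *et al.* [10] show that minimizing the number of additions is NP-hard even for $k=2$. They also prove that the two-step approach can be made exact when the optimum is large compared with $d_{\max}^4$. Along the way, they bound the maximum degree of an optimal solution by a quadratic function of $d_{\max}$. Theorem 3 makes this bound linear.

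The work closest to our first result is that of Hartung, Hoffmann and Nichterlein [9]. They observe that there can be exponentially many cheapest anonymous sequences, and they give an example in which one cheapest sequence is realizable and another is not. They also show that it is NP-hard to decide whether a given multiset of degrees can be assigned to the nodes in a realizable way. Our bound applies to sequences of almost any cost and needs no complexity assumption. It concerns schemes that, as in [6, 12], fix the assignment before the construction starts. It does not cover schemes that use the edges to choose the assignment.

Bazgan and Nichterlein [5] prove that anonymization by edge deletions is NP-hard to approximate within $n^{1-\varepsilon}$; see also Bazgan *et al.* [3]. By complementation the same holds for additions. Their work also gives fixed-parameter algorithms for graphs of small degree, but we know of no earlier bound of $O(k\,d_{\max})$ on the optimum for all graphs. Edge rotations behave differently: Bazgan, Cazals and Chlebíková [4] obtain a 2-approximation under conditions on $k$ and the number of edges.

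Two of our tools come from the theory of graph factors. Our reduction uses the known idea that degree constraints with long gaps can encode exact covers; see Cornuéjols [7]. The last step of our algorithm is a theorem of Addario-Berry *et al.* [1, 2].

## 3 Problem definition

All graphs are simple, $n$ is the number of nodes, and $\log$ has base 2. The *degree vector* $\mathbf d_G$ of $G(V,E)$ is indexed by the nodes. A vector is *$k$-anonymous* if each value that occurs in it occurs at least $k$ times. A graph is *$k$-degree anonymous* if its degree vector is $k$-anonymous. A *non-edge* is a pair of distinct non-adjacent nodes. Subgraphs and supergraphs always keep the node set.

**Problem 1** *Given $G$ and $k\le n$, add as few edges as possible to make $G$ $k$-degree anonymous.*

We write $\mathrm{OPT}(G,k)$ for the minimum.

**Definition 1** *A* probing scheme *is a possibly randomized procedure that receives only $k$ and $\mathbf d_G$, and produces a list of $k$-anonymous vectors, called* probes. *The probes are passed in order to a construction routine with full access to $G$. The routine either fails or returns a supergraph of $G$ with exactly the requested degree vector. The first graph returned is the output.*

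A new probe is needed only after a failure, so telling the scheme that its earlier probes failed would not help it. The definition covers `Probing` combined with `Supergraph` [6], provided that the noise and the order among nodes of equal degree are chosen without looking at the edges. It places no limit on the time spent choosing a probe. It also allows an *exact* construction routine, which succeeds whenever the requested supergraph exists. Such a routine runs in polynomial time, since its task is an $f$-factor problem [10].

### 3.1 Restriction to edge deletions

Adding edges to $G$ is the same as deleting edges from its complement $H$. A probe $\widehat{\mathbf d}$ for $G$ corresponds to the $k$-anonymous vector $\mathbf t=n-1-\widehat{\mathbf d}$. We call $\mathbf t$ *feasible* if $H$ has a subgraph with degree vector $\mathbf t$. Such a subgraph has
$$m(\mathbf t):=\tfrac12\sum_v \mathbf t(v)$$
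edges, and these are the non-edges of the anonymized version of $G$. We mostly work with deletions.

## 4 Overview of the Approach

In a subgraph of a bipartite graph, the two sides have equal degree sums. Both lower bounds exploit this identity.

1. In Section 5 we hide many such identities among nodes of equal degree. One exceptional node forces a probe to isolate some nodes of degree 1. Unless the probe is very lucky, it must then isolate almost all of them. The loss then spreads to the nodes of degree $2,4,8,\dots$

2. In Section 6 the identities are visible. They tie the set of available degrees to a dense part of the graph, so that any change to this set destroys the dense part.

The algorithm of Section 7 reverses the order of the decisions. It first secures a set of degree values by giving each value to $k$ chosen nodes. The construction itself then decides which of these values each remaining node receives.

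## 5 A Lower Bound for Probing

### 5.1 The input graph

Let $n\ge 80$ and $L\ge1$, and put $D=2^L$ and $N=\lfloor n/(40L)\rfloor$. Assume that
$$D\le n/40,\qquad 2\le k\le N,\qquad 1\le s\le D.$$
The graph $H_0$ is the disjoint union of the following parts.

- For $0\le i<L$, *layer $i$* consists of $\lceil N/2^i\rceil$ copies of $K_{2^i,2^{i+1}}$.
- There is one star, with center $z$ and $D+s$ leaves.
- There are $k$ or $k+1$ isolated nodes, chosen so that an even number of nodes remains.
- The remaining nodes form a perfect matching, which we call *the matching*.

The first three parts use at most $(3LN+3D)+(2D+1)+(N+1)\le n/4$ nodes. Hence the matching covers at least $3n/4$ nodes.

For $0\le i\le L$, let $V_i$ be the set of nodes of degree $2^i$. Each $V_i$ has at least $N\ge k$ nodes, and only $z$ has degree greater than $D$. An anonymous subgraph must therefore lower the degree of $z$ to at most $D$. Conversely, deleting $s$ edges of the star makes the graph anonymous. So the minimum number of deletions is exactly $s$.

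Let $H$ be obtained from $H_0$ by permuting the names within each $V_i$, uniformly and independently. The degree vector of $H$ does not depend on the permutations.

### 5.2 The chance that a probe succeeds

Fix a $k$-anonymous vector $\mathbf t$. We may assume $0\le\mathbf t\le\mathbf d_H$, since otherwise $\mathbf t$ is never feasible. Let $\sigma_i\in[0,1]$ be the average of $\mathbf t(v)/2^i$ over $V_i$. If $\mathbf t$ is feasible, then all of the following events occur.

- $\mathcal E_*$: the two ends of every matching edge have the same value of $\mathbf t$.
- $\mathcal E_i$, for $0\le i<L$: the nodes of layer $i$ in $V_i$ and the nodes of layer $i$ in $V_{i+1}$ have the same sum of $\mathbf t$.

**Lemma 1** *Split $V_0$ according to whether $\mathbf t$ is 0 or 1, and let $y$ be the size of the smaller part. Then $\Pr[\mathcal E_*]\le e^{-y/8}$.*

**Proof.** Let $Y$ be the smaller part. We reveal the bijection between names and positions in $V_0$ in $\lceil y/2\rceil$ rounds. In each round, take an unplaced name in $Y$ and reveal its position. If this is an end of a matching edge, reveal the name at the other end. If that name is outside $Y$, then $\mathcal E_*$ fails and we stop.

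At the start of a round, fewer than $y\le|V_0|/2$ names have been placed, all of them from $Y$. Each matching edge is either completely filled or empty. At least $|V_0|/2$ positions are free, and at most $|V_0|/4$ positions lie outside the matching. So the first name lands in the matching with probability at least $1/2$. All names outside $Y$ are still unplaced, so its partner is then outside $Y$ with probability at least $1/2$. Hence $\Pr[\mathcal E_*]\le(3/4)^{y/2}\le e^{-y/8}$. $\square$

**Lemma 2** *For $0\le i<L$ we have $\Pr[\mathcal E_i]\le\exp\big(-N(\sqrt{\sigma_{i+1}}-\sqrt{\sigma_i})^2\big)$.*

**Proof.** Let $u$ be the average of $\mathbf t/2^i$ over the nodes of layer $i$ in $V_i$. Let $w$ be the average of $\mathbf t/2^{i+1}$ over its nodes in $V_{i+1}$. The first set is twice as large as the second, so $\mathcal E_i$ says that $u=w$. The two sets are independent uniform samples without replacement, each of size at least $N$.

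Let $r$ be the size of the first sample. By a theorem of Hoeffding [11], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Thus, for every real $\lambda$,
$$\mathbb E\,e^{\lambda ru}\le\big(1+\sigma_i(e^\lambda-1)\big)^r\le\exp\big(r\sigma_i(e^\lambda-1)\big).$$
Since $N\le r$, Jensen's inequality gives $\mathbb E\,e^{\lambda Nu}\le\exp(N\sigma_i(e^\lambda-1))$. The same argument applies to $w$. Therefore
$$\Pr[u=w]\le\mathbb E\,e^{\lambda N(u-w)}\le\exp\Big(N\big(\sigma_ie^\lambda+\sigma_{i+1}e^{-\lambda}-\sigma_i-\sigma_{i+1}\big)\Big).$$
Taking the infimum over $\lambda$ proves the lemma. $\square$

**Lemma 3** *If $m(\mathbf t)\ge20\,sDL(L+1)$, then $\mathbf t$ is feasible with probability at most $e^{-s/8}$.*

**Proof.** Call this probability $P$, and assume $P>0$. Since $k\ge2$, some other node has the value $\mathbf t(z)$, and so $\mathbf t(z)\le D$. A subgraph with degrees $\mathbf t$ therefore isolates at least $s$ leaves of the star. Hence $\mathbf t$ has at least $s$ zeros on $V_0$. If the zeros form the smaller part of $V_0$, Lemma 1 completes the proof.

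Otherwise $y=\sigma_0|V_0|\ge8N\sigma_0$. The events $\mathcal E_*,\mathcal E_1,\mathcal E_3,\dots$ depend on disjoint sets of permutations, so they are independent. The same is true of $\mathcal E_0,\mathcal E_2,\dots$ Multiplying the two resulting bounds on $P$ gives
$$P^2\le\exp\Big(-N\Big(\sigma_0+\sum_{i<L}(\sqrt{\sigma_{i+1}}-\sqrt{\sigma_i})^2\Big)\Big)\le\exp\Big(-\frac{N\sigma}{L+1}\Big),\tag{1}$$
where $\sigma=\max_i\sigma_i$. The last step is the Cauchy–Schwarz inequality, applied to a telescoping sum for $\sqrt\sigma$.

Since the value $\mathbf t(z)$ is repeated, $m(\mathbf t)\le\sum_{v\ne z}\mathbf t(v)\le\sigma nD$. Thus $\sigma\ge20sL(L+1)/n$. Also $N\ge n/(80L)$. Substituting these bounds in (1) gives $P^2\le e^{-s/4}$. $\square$

Now take for $D$ the largest power of two that is at most $n/40$, and let $G$ be the complement of $H$. The last layer gives $G$ at least $D^2/2\ge n^2/12800$ non-edges. The threshold in Lemma 3 is at most $sn\log^2n$.

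Once the random bits of a probing scheme are fixed, its list is fixed, because $\mathbf d_G$ does not depend on the permutations. We apply Lemma 3 to the first $Q$ probes and take a union bound. Averaging over the random bits then yields a single graph for which the same bound holds. This proves our first theorem.

**Theorem 1** *Let $n\ge80$, $2\le k\le n/(40\log n)$ and $1\le s\le n/80$. For every probing scheme and every $Q$, there is an $n$-node graph $G$ with the following properties.*

1. *$G$ has at least $n^2/12800$ non-edges, and $\mathrm{OPT}(G,k)=s$.*
2. *The probability that the scheme outputs, within $Q$ probes, a graph with at least $sn\log^2n$ non-edges is at most $Qe^{-s/8}$.*

For polynomial $Q$, take $s=\lceil8\ln(nQ)\rceil=O(\log n)$. With probability at least $1-1/n$, the scheme then finds nothing within $Q$ probes or leaves only $O(n\log^3n)$ non-edges. Alternatively, take $s=\lfloor n/(25600\log^2n)\rfloor$. Then $2^{\Omega(n/\log^2n)}$ probes are needed to add fewer than $n^2/25600$ edges with probability $1/2$.

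**Tightness of the bound.** Consider the scheme that lists all $k$-anonymous vectors $\widehat{\mathbf d}\ge\mathbf d_G$ in order of increasing sum, with an exact construction routine. If the optimum is $s$, this scheme finds it within
$$\binom{n+2s}{n}\le\min\{(n+1)^{2s},\,2^{n+2s}\}$$
probes. So the exponent $s/8$ is optimal up to a factor $O(\log n)$. For constant $k$, Theorem 3 below gives $s=O(n)$ for every graph, and so $2^{O(n)}$ probes always suffice.

### 5.3 Restriction to sparse graphs

For deletions we can use $H$ itself as the input and keep $D$ small. Let $k=2$, let $Q$ be polynomial in $n$, and let $s=D$ be the least power of two above $8\ln(nQ)$. Then $H$ has at least $3n/8$ edges and maximum degree $O(\log n)$, and $O(\log n)$ deletions anonymize it. By Lemma 3, with probability at least $1-1/n$, a probing scheme for deletions either finds nothing within $Q$ probes or keeps only $O((\log n\log\log n)^2)$ edges.

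## 6 Hardness of Approximation

We next consider algorithms that see the whole graph. We reduce from the NP-complete problem Exact Cover by 3-Sets [8]: given $m$ triples on $3q$ elements, decide whether $q$ of them partition the elements. Fix $0<\varepsilon<1$. We may assume $m\ge q\ge2$ and $m\ge1/\varepsilon$. Put
$$b=3m+1,\qquad h=2m-q+3qm,\qquad k=5d+h.$$
Here $d$ is $b^{2\lceil1/\varepsilon\rceil}$ or the next integer, whichever makes $k-5-5b$ even. Note that $d\ge b^2\ge\max\{h,\,5+5b\}$. The graph $H$ has three disjoint parts.

**The gadget.** There is a node for each triple, and there are $m$ copies of each element. A triple node is joined to all copies of its three elements and to one private leaf, so it has degree $b$. Every other node of the gadget has degree at most $m<b$. The gadget has $h+q$ nodes.

**The padding.** This is a $b$-regular graph on $h-q$ nodes. It exists because $h-q>b$ and $b(h-q)$ is even.

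**The core and the anchors.** Take sets $B_1,B_2$, each of size at least $d$, with $|B_1|+|B_2|=(k-5-5b)/2$. Take sets $A_1,A_2$ with $|A_1|=|B_1|+5$ and $|A_2|=|B_2|+5b$. These four sets form the *core*, which has exactly $k$ nodes. Take also two sets $X_1,X_2$ of $5d$ *anchors* each.

For $i=1,2$, place a bipartite graph between $A_i$ and $B_i\cup X_i$. Core nodes get degree $d$, nodes of $X_1$ get degree 1, and nodes of $X_2$ get degree $b$. To build these graphs, let each node of $B_i\cup X_i$ in turn take as neighbors the next nodes of $A_i$ in cyclic order. The requested degrees are at most $|A_i|$ and sum to $d|A_i|$, so the graph is simple and has the stated degrees.

In total, $n=k+10d+2h=3k$, and
$$|E(H)|\ge kd/2=nd/6\ge n^2/108.\tag{2}$$

**Lemma 4** *If an exact cover exists, then at most $n^\varepsilon$ deletions make $H$ $k$-degree anonymous.*

**Proof.** At each triple outside the cover, delete the edges to the element copies. This takes at most $3m^2\le d^\varepsilon$ deletions. The gadget now has $q$ nodes of degree $b$ and $h$ nodes of degree 1. Each of the degrees $1$, $b$ and $d$ therefore occurs exactly $k$ times. $\square$

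**Lemma 5** *If no exact cover exists, then every $k$-degree anonymous subgraph $F$ of $H$ has maximum degree at most $d/b$.*

**Proof.** Let $d'$ be the maximum degree of $F$. Since $b\le d/b$, we may assume $d'>b$. Only the $k$ core nodes can have this degree, so all of them have it. Counting the edges of the two bipartite graphs from both sides gives
$$\sum_{v\in X_1}\mathbf d_F(v)=5d',\qquad\sum_{v\in X_2}\mathbf d_F(v)=5bd'.\tag{3}$$
As $n=3k$, at most two degree values occur outside the core.

Suppose $d'=d$. By (3), all anchors keep their degrees, so the two values are 1 and $b$. Every private leaf then keeps its edge. Hence every triple node keeps either all or none of its edges to element copies. Every element copy has degree exactly 1. The triples of degree $b$ therefore form an exact cover, a contradiction.

So $0<d'<d$. By (3), both 0 and 1 occur as degrees in $X_1$, and these are the two values. Then every node of $X_2$ has degree at most 1, and (3) gives $5bd'\le5d$. $\square$

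A subgraph as in Lemma 5 has at most $nd/(2b)$ edges. By (2), this is at most a fraction $3/b\le\varepsilon$ of the edges of $H$. The construction takes polynomial time, and complementing $H$ gives the following.

**Theorem 2** *Fix $0<\varepsilon<1$. For graphs $G$ with $\overline m\ge n^2/108$ non-edges and $k=n/3$, it is NP-hard to distinguish $\mathrm{OPT}(G,k)\le n^\varepsilon$ from $\mathrm{OPT}(G,k)\ge(1-\varepsilon)\overline m$. Consequently, for every $\varepsilon>0$, Problem 1 is NP-hard to approximate within $n^{2-\varepsilon}$, and so is its version for deletions.*

The exponent is optimal. Returning $G$ if it is already anonymous, and the complete graph otherwise, has ratio less than $n^2$.

## 7 Graph Construction

We now show that $O(k\,d_{\max})$ changes always suffice. We treat deletions first and then derive the result for additions. The constants are large, and we have not tried to reduce them.

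### 7.1 Basics on Degree-Constrained Subgraphs

The first lemma ensures that every degree that occurs has many nodes at or somewhat above it.

**Lemma 6** *Let a graph have maximum degree at most $D$, and let $T(1),\dots,T(D)$ be positive integers. In polynomial time we can delete at most $3\sum_xT(x)$ edges so that, whenever a degree $x\ge1$ occurs in the resulting graph, at least $T(x)$ of its nodes have degree in $[x,4x]$.*

**Proof.** While the degree $x$ of some node $v$ violates the condition, delete an edge at $v$. Call this a *step of $v$ at level $x$*. The step is *early* if the original degree of $v$ is at most $4x$, and *late* otherwise. A node makes at most one step at each level.

Just before the first step at level $x$, every node that will ever make an early step at that level has degree in $[x,4x]$. So there are fewer than $T(x)$ early steps at level $x$.

A node of original degree $d_0$ makes at most $d_0/4$ late steps. If it makes any, it has lost more than $3d_0/4$ edges. If $X$ edges are deleted in all, the nodes lose $2X$ in total degree, so there are at most $2X/3$ late steps. Hence $X\le\sum_xT(x)+2X/3$. $\square$

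From now on let $g=2400$. Let $\theta$ be an integer that exceeds a sufficiently large absolute constant, and let $D=\theta^3$.

**Lemma 7** *Consider a graph of maximum degree at most $D$, together with disjoint groups of $g$ nodes each. In expected polynomial time we can choose one node from each group so that every node of degree $d>\theta$ has at most $d/1200$ chosen neighbors.*

**Proof.** Choose uniformly and independently. The number of chosen neighbors of such a node is a sum of independent indicators with mean at most $d/g$. By Chernoff's bound, it exceeds $2d/g$ with probability at most $p=e^{-\theta/(3g)}$. This bad event shares a group with at most $r=gD^2$ other bad events.

For large $\theta$ we have $ep(r+1)\le1$. Under this condition, the algorithmic local lemma of Moser and Tardos [13] finds a choice that avoids all bad events in expected polynomial time. $\square$

The existence statement in the next lemma is due to Addario-Berry *et al.* [1]. We include a version of the alternating-path argument of [1, 2] because we also need the running time.

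**Lemma 8** *Let $R$ be a graph with degrees $\rho(v)$. For each node, let $\alpha_v\le\beta_v$ be integers with*
$$\rho(v)/3-1\le\alpha_v\le\rho(v)/2,\qquad\rho(v)/2-1\le\beta_v\le2\rho(v)/3.$$
*In polynomial time we can find a subgraph $F$ of $R$ with $\mathbf d_F(v)\in\{\alpha_v,\alpha_v+1,\beta_v,\beta_v+1\}$ for all $v$.*

**Proof.** We maintain $F$ and choices $c_v\in\{\alpha_v,\beta_v\}$ such that $\mathbf d_F(v)\le c_v+1$. Initially $F$ is empty and $c_v=\alpha_v$. The *deficiency* $\sum_v\max\{0,c_v-\mathbf d_F(v)\}$ starts at no more than $|E(R)|$. It suffices to decrease it whenever some node $r$ has $\mathbf d_F(r)<c_r$.

Grow a tree from $r$, starting with $A=\{r\}$ and $B=\emptyset$. A new node enters $B$ through an edge outside $F$ from $A$, or enters $A$ through an edge of $F$ from $B$. Continue as long as possible. To *flip to $v$* is to exchange membership in $F$ along the tree path from $r$ to $v\ne r$. This raises the degree of $r$ by one. It lowers the degree of $v$ by one if $v\in A$, and raises it by one if $v\in B$. Other degrees do not change.

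If some $v\in A$ has degree $c_v+1$, or some $v\in B$ has degree at most $c_v$, flip to $v$. Otherwise, all nodes of $A$ have degree at most $c_v$, and all nodes of $B$ have degree $c_v+1$. If an edge $vw\notin F$ lies inside $A$, name its ends so that $v\ne r$, flip to $v$, and add $vw$. If an edge $vw\in F$ lies inside $B$, flip to $v$ and remove $vw$. Each of these moves keeps the invariant and decreases the deficiency.

If no such move applies, then all edges outside $F$ at $A$ lead to $B$, and all edges of $F$ at $B$ lead to $A$. Let $x(v)$ and $\bar x(v)$ count the $A$–$B$ edges at $v$ that are inside and outside $F$. One of two cases holds.

*Case 1: some $v\in B$ has $\bar x(v)>x(v)$.* Then $\mathbf d_F(v)=x(v)<\rho(v)/2\le\beta_v+1$, and
$$x(v)+\bar x(v)>2(\alpha_v+1)\ge\beta_v.$$
Flip to $v$, add edges from $v$ to $A$ until its degree is $\beta_v$ or $\beta_v+1$, and set $c_v=\beta_v$. After the flip, each $w\in A$ has degree at most $c_w$, and it gains at most one further edge. So the invariant holds and the deficiency decreases.

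*Case 2: every $v\in B$ has $x(v)\ge\bar x(v)$.* Summing shows that either $x(r)\ge\bar x(r)$, or some other $v\in A$ has $x(v)>\bar x(v)$. In the former case put $v=r$. Since $\rho(v)=\mathbf d_F(v)+\bar x(v)$, we have $\mathbf d_F(v)\ge\rho(v)/2\ge\alpha_v$, and the first inequality is strict if $v\ne r$. The number of edges of $F$ at $v$ that do not lead to $B$ is
$$\mathbf d_F(v)-x(v)\le2\mathbf d_F(v)-\rho(v)\le2\beta_v-\rho(v)\le\alpha_v+1.$$
Flip to $v$ if $v\ne r$. Then remove edges from $v$ to $B$ until its degree is $\alpha_v$ or $\alpha_v+1$, and set $c_v=\alpha_v$. Each $w\in B$ loses at most one edge and keeps degree at least $c_w$. Again the deficiency decreases. $\square$

### 7.2 The `Pin` algorithm

Let $H$ have $n\ge k$ nodes and maximum degree $d_{\max}\ge1$. Choose $\theta$ so that $d_{\max}\le D=\theta^3=O(d_{\max})$. Put $c=10^6$ and $M=2gk$.

The algorithm selects certain nodes, called *pins*, and gives them exact degrees. It never afterwards deletes an edge at a pin. A value is *safe* if it is 0 or is the degree of at least $k$ pins. The goal is to make every degree safe. We write $d_1,d_2,d_3$ for the degrees after Steps 1, 2 and 3.

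**Step 1: thinning.** Delete all edges at some $k$ nodes, so that degree 0 occurs at least $k$ times from now on. Then apply Lemma 6 with $T(x)=ck\theta^2$ for $x\le4\theta$, and $T(x)=ck$ otherwise. This costs $O(kD)$ deletions.

Call the resulting graph $H_1$. A node is *low* if $1\le d_1(v)\le\theta$, and *high* if $d_1(v)>\theta$.

**Step 2: pinning the low degrees.** Skip this step if there is no low node. Otherwise let $x^*$ be the largest low degree. At least $ck\theta^2$ nodes have degree in $[x^*,4x^*]$. Since $ck\theta^2/(4\theta+1)\ge gk\theta$, we can greedily find among them an independent set of size $gkx^*$.

Split this set into $kx^*$ groups, and choose one pin per group by Lemma 7, applied to $H_1$. For each $x=1,\dots,x^*$, reduce $k$ of these pins to degree $x$. The pins are non-adjacent, so these reductions do not interfere with each other. The cost is at most $4k\theta^2$.

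All values up to $x^*$ are now safe, so low nodes need no further attention. Let $U$ be the set of high nodes that were not pinned in this step. Every $v\in U$ has $d_2(v)\ge0.9\,d_1(v)$. Moreover,
$$\text{for each }v\in U\text{, at least }ck\text{ nodes }u\in U\text{ have }0.9\,d_1(v)\le d_2(u)\le4\,d_1(v).\tag{4}$$
Indeed, Step 1 provides $T(d_1(v))$ nodes with $d_1$ in $[d_1(v),4d_1(v)]$, and all of them are high. None is a pin if $d_1(v)>4\theta$. Otherwise at most $k\theta$ are pins, and $ck\theta^2-k\theta\ge ck$.

**Step 3: pinning the high degrees.** Sort $U$ by $d_2$. Within each range $2^j\le d_2<2^{j+1}$, cut the nodes into consecutive *blocks* of size $M$, with fewer than $M$ *leftover* nodes. The leftover nodes have total degree at most $4MD$.

List the blocks in increasing order as $B_1,\dots,B_\ell$. Let $y_i$ be the least value of $d_2$ in $B_i$, and put $y_0=0$ and $y_{\ell+1}=D$. Define
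$$a_0=0,\qquad a_i=a_{i-1}+\left\lceil\frac{y_i-a_{i-1}}{100}\right\rceil.\tag{5}$$
By induction, $a_{i-1}\le a_i\le y_i$ and $a_i\ge y_i/100$. Also,
$$y_i-a_i\le0.99\big((y_{i-1}-a_{i-1})+(y_i-y_{i-1})\big).$$
Summing over $i$ gives $\sum_i(y_i-a_i)\le100D$. Since $d_2\le y_{i+1}$ on $B_i$, it follows that
$$\sum_i\sum_{v\in B_i}(d_2(v)-a_i)\le101\,MD.\tag{6}$$

There are at most $D$ indices with $a_i>a_{i-1}$. For each of them, split $B_i$ into $2k$ groups. Choose one pin from each of all these groups by a second application of Lemma 7 to $H_1$. Reduce $k$ pins of $B_i$ to degree $a_i$ and the other $k$ to degree $a_i-1$, deleting only edges that lead to unpinned nodes.

This is possible. A pin $u\in B_i$ has $d_1(u)\le d_2(u)/0.9\le3y_i$. Counting the pins of both steps, it has at most $d_1(u)/600\le y_i/200\le a_i-1$ pinned neighbors. By (6), the step costs $O(kD)$ deletions. Now $a_i$ and $a_i-1$ are safe whenever $a_i>0$.

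We need a bound on the gaps between these values. For a real $p$ with $0<p\le a_\ell$, let $j$ be the index with $a_{j-1}<p\le a_j$, and put $\gamma(p)=a_j-a_{j-1}$. If $p\le a_i$, then $j\le i$, and (5) gives $\gamma(p)\le(y_i-p+\gamma(p))/100+1$. Hence
$$\gamma(p)\le\frac{y_i-p}{50}+2\qquad\text{whenever }0<p\le a_i.\tag{7}$$

**Step 4: reserving edges.** An edge is *free* if neither end is a pin. Steps 2 and 3 deleted no such edge, so every unpinned $v\in U$ has at least $0.9\,d_1(v)$ free edges.

Each leftover node reserves all its free edges. Each unpinned node $v\in B_i$ reserves $14\,w(v)$ of its free edges, or all of them if it has fewer, where
$$w(v)=(d_2(v)-a_i)+(d_2(v)-d_3(v)).$$
Let $R$ be the graph of all reserved edges, and let $\rho(v)$ be the degree of $v$ in $R$. By (6), the cost of Step 3 and the bound for leftover nodes, $R$ has $O(kD)$ edges.

A node may have many more edges in $R$ than it reserved itself. The next lemma shows that this does no harm.

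**Lemma 9** *Let $v\in U$ be unpinned, and put $\rho=\rho(v)$ and $p=d_3(v)-\rho/2$. Then either every integer in $[d_3(v)-\rho,\,d_3(v)]$ is safe, or $0<p\le a_\ell$ and $\gamma(p)\le\rho/6$.*

**Proof.** We have $p\ge d_3(v)/2>0$.

Suppose first that $v$ reserved all its free edges, and write $d=d_1(v)$. Then $\rho\ge0.9d$ and $p\le0.55d$. The interval $[0.9d,4d]$ meets at most four of the ranges in Step 3. In each range, at most two blocks lie partly inside the interval, and fewer than $M$ nodes are left over. Since $ck\ge112M$, statement (4) gives at least 100 blocks with $y_i\in[0.9d,4d]$.

The indices with this property are consecutive. At the last of them, (5) gives
$$a_i\ge0.9d\,(1-0.99^{100})>0.55d\ge p.$$
By (7), and since $d>\theta$ is large, $\gamma(p)\le0.08d+2\le0.15d\le\rho/6$.

Otherwise $v$ lies in a block $B_i$ and $\rho\ge14\,w(v)$. Then
$$p\le a_i+w(v)-\rho/2\le a_i,\qquad y_i-p\le w(v)+\rho/2\le\rho.$$
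If $\rho\ge14$, then (7) gives $\gamma(p)\le\rho/50+2\le\rho/6$.

If $\rho\le13$, then $w(v)=0$, so $d_3(v)=a_i=y_i$. Every integer $x\in[a_i-13,a_i]$ is positive and has $\gamma(x)<3$ by (7). So $x$ equals $a_j$ or $a_j-1$ for some $j\ge1$, and is safe. $\square$

**Step 5: choosing the remaining degrees.** Consider a node $v$ that satisfies the second alternative of Lemma 9, with $a_{j-1}<p\le a_j$. Put
$$\alpha_v=a_{j-1}-1-(d_3(v)-\rho),\qquad\beta_v=a_j-1-(d_3(v)-\rho).$$
Since $p-\rho/6\le a_{j-1}<p\le a_j\le p+\rho/6$, these numbers meet the conditions of Lemma 8. For every other node, put $\alpha_v=\beta_v=\lfloor\rho(v)/2\rfloor$. Find $F$ by Lemma 8, and delete the edges of $R$ that are not in $F$.

A node of the first kind ends with one of the degrees $a_{j-1}-1$, $a_{j-1}$, $a_j-1$, $a_j$. All four are safe, because $a_{j-1}\ge d_3(v)-2\rho/3>0$. The other unpinned high nodes end with safe degrees by Lemma 9. Pins have no edges in $R$, and low and isolated nodes remain safe. The resulting graph is therefore $k$-degree anonymous, and $O(kD)=O(k\,d_{\max})$ edges have been deleted.

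**Running time of the `Pin` algorithm.** The two applications of Lemma 7 take expected polynomial time. All other steps take deterministic polynomial time.

### 7.3 Restriction to edge additions

Applying `Pin` to the complement of $G$ would give only $O(kn)$ additions. We instead take the complement inside a regular supergraph of small degree.

**Lemma 10** *A graph $G$ of maximum degree $d\ge1$ has a regular supergraph of degree less than $6d$, which can be found in polynomial time.*

**Proof.** If $n\le6d$, take the complete graph. Otherwise we enlarge $G$ while keeping all degrees at most $2d$. Suppose the current graph is not $2d$-regular. The total shortfall is even, so there are nodes $u,v$ of degree less than $2d$, where $u=v$ only if that node is short by at least two. Their closed neighborhoods $N[u]$ and $N[v]$ have size at most $2d$.

If a node outside $N[u]$ has degree less than $2d$, join it to $u$. Otherwise every node outside $N[u]$ has at least $d$ added edges. There are then more than $4d^2$ ordered pairs $(x,y)$ such that $x\notin N[u]$ and $xy$ is an added edge. At most $4d^2$ of them have $y\in N[v]$. Choose a pair with $y\notin N[v]$, and replace $xy$ by $ux$ and $vy$. In either case the number of edges grows by one. $\square$

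Let $G'$ be this supergraph, let $r$ be its degree, and let $H$ consist of the edges of $G'$ that are not in $G$. Run `Pin` on $H$, and let $S$ be the set of deleted edges. Then $\mathbf d_{G+S}=r-\mathbf d_{H-S}$, so $G+S$ is $k$-degree anonymous.

For the matching lower bounds, let $k,d\ge2$. Take a star with $d$ leaves, together with $k$ isolated nodes. Under additions, at least $k-1$ nodes other than the center must reach degree $d$ or more. This takes at least $(k-1)(d-1)/2$ edges. Under deletions, take $k-1$ disjoint stars with $d$ leaves each. Every center must fall to degree at most 1, which takes at least $(k-1)(d-1)$ deletions. We arrive at our last theorem.

**Theorem 3** *Every graph with $n\ge k$ nodes and maximum degree $d_{\max}$ can be made $k$-degree anonymous by $O(k\,d_{\max})$ edge additions, and also by $O(k\,d_{\max})$ edge deletions. Both solutions can be found in expected polynomial time. For all $k\ge2$ and $d_{\max}\ge2$, both bounds are tight up to an absolute constant factor.*

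If an optimal supergraph has maximum degree $d'$, then $k$ of its nodes have each gained at least $d'-d_{\max}$ edges. So $k(d'-d_{\max})\le2\,\mathrm{OPT}(G,k)$, and we obtain the following.

**Corollary 1** *Every optimal solution of Problem 1 has maximum degree $O(d_{\max})$.*

## 8 Conclusions

We examined how far degree anonymization by edge additions can be improved in the worst case. A probing scheme that sees only the degrees and makes polynomially many probes can be driven to an almost complete graph, even for $k=2$. An algorithm that uses the edges always manages with $O(k\,d_{\max})$ additions, which is the best possible bound in these parameters. When $k$ may be large, the best approximation ratio in polynomial time has exponent 2, unless P = NP.

Some questions remain. For constant $k$, the number of probes needed to guarantee $o(n^2)$ additions lies between $2^{\Omega(n/\log^2n)}$ and $2^{O(n)}$, and we do not know the exact exponent. We also do not know the best constant in Theorem 3, or whether stars are the worst case.
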